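# Which Pairwise Comparison Models Can Be Estimated on Every Topology under Average-case Design?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that pairwise comparisons are confined to the edges of a fixed graph. Placing the items on the vertices at random is known to make strongly stochastically transitive (SST) matrices estimable once the degrees grow, even if the graph is disconnected. We characterize the models that have this property. A model can be estimated from one random assignment on every graph of growing degrees if and only if it is approximable by block matrices and has no nontrivial approximate symmetry under separate permutations of rows and columns. When both conditions hold, a polynomial-time estimator is consistent. When either fails, every estimator fails on disjoint unions of complete bipartite graphs. For models with finitely many types of items and no symmetry, we also determine the minimax risk on every graph, up to constants in the exponent: it is an average of terms that are exponentially small in the degrees. These results cover intransitive models in which all items have the same score.

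## 1 Introduction

Many ranking experiments must use a prescribed comparison graph, or *topology*, but the experimenter may decide which item occupies which vertex. Pananjady, Mao, Muthukumar, Wainwright and Courtade [PMM+17] showed that this freedom matters. Under a worst-case assignment, the noisy sorting and SST models cannot be estimated on many natural topologies. Under a uniformly random assignment, noisy sorting matrices can be estimated with mean squared error of order

$$\mathcal D(G)=\frac1n\sum_{v\in V}\frac1{\sqrt{d_v}},$$

where $d_v$ is the degree of $v$. Two independent assignments give the same rate for SST matrices. Neither guarantee needs any connectivity.

Their estimators rely on transitivity. An item in an SST model is identified by its score, and its score can be estimated from its own comparisons. This suggests that randomization helps only when items can be recognized locally, and that other models need a well-connected graph. We show that this is false by answering the following question.

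> Which models of pairwise comparison can be estimated, under a random assignment, on every topology with $\mathcal D(G)\to0$?

**Our Contributions:** Theorem 1 gives a necessary and sufficient condition, with no prior assumption on the model. The model must be approximable by block matrices and must be *rigid*, meaning that a pair of row and column permutations that nearly preserves one of its matrices must act nearly trivially. The theorem also shows that it suffices to test a model on disjoint complete bipartite graphs.

Theorem 2 proves sufficiency with a polynomial-time estimator. Its main ingredient is that, after a random assignment, a semidefinite program fitted to the edges of any graph of large degrees is also accurate at the ends of most walks of length three.

Theorem 3 treats rigid models with finitely many types. On every graph, the degree sequence determines their minimax risk up to constants in the exponent. In particular, all types can be recovered exactly on every graph of minimum degree $C\log n$.

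**Related Work:** Noisy sorting and SST models have mostly been analyzed with complete or randomly sampled comparisons [BM08, Cha15, SBGW17, MWR18]. Guarantees for parametric models on fixed graphs involve the Laplacian spectrum [HOX14, SBB+16, YM26]. The average-case design is due to [PMM+17], who also suggested examining it for other ranking models.

The closest characterization is that of Chatterjee [Cha20]. He showed that a convergent sequence of fixed sampling patterns permits stable worst-case recovery of low-rank matrices exactly when its graphon limit is positive almost everywhere. That result fixes the model and classifies the patterns, which must be dense. We randomize the assignment and classify the models. Guarantees for sparse fixed patterns typically assume a spectral gap [HSS14, BJ14] or weight the loss according to the pattern [FNP+19]. Recovery of finitely many types has been studied in block models [AS15] and, for two interchangeable types, on graphs with good expansion [ABBS14].

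We borrow several techniques. The use of bounded factorizations and Grothendieck's inequality follows [SS05, GV16], and the link between nuclear norm penalties and soft thresholding is standard [CCS10]. Revealing a random set of vertices to control correlations is an idea from [RT12, BH16]. The telescoping argument in Lemma 5 adapts the lower bound for priority encoding [ABE+96].

**Notation:** For an $a\times b$ matrix, let $|A|_1=\frac1{ab}\sum|A_{ij}|$ and $|A|_2^2=\frac1{ab}\sum A_{ij}^2$. For maps $\pi,\rho$ into $[n]$, let $M^{\pi,\rho}_{ij}=M_{\pi(i)\rho(j)}$ and $M^\sigma=M^{\sigma,\sigma}$. The all-ones vector is $\mathbf e$. Entropy and mutual information, in nats, are $H$ and $I$. The positive constants $c,C$ may change from line to line. They are universal, except in Theorem 3 and its proof, where they depend on the model.

## 2 Background and Problem Formulation

### 2.1 Pairwise comparison models

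A *comparison matrix* is a matrix $M\in[0,1]^{n\times n}$ with $M+M^\top=\mathbf e\mathbf e^\top$. Its entry $M_{ij}$ is the probability that item $i$ beats item $j$. A *model* $\mathbb C=(\mathbb C_n)$ specifies, for infinitely many $n$, a nonempty set of comparison matrices that is closed under the relabelings $M\mapsto M^\pi$.

Two quantities describe a comparison matrix. The first is its distance from a matrix with $k$ types of items:

$$\varepsilon_k(M)=\min_{\tau:[n]\to[k]}\ \min_{B\in\mathbb R^{k\times k}}\big|M-\big(B(\tau(i),\tau(j))\big)_{i,j}\big|_2 .$$

The second measures how far an approximate symmetry can move its columns:

$$\omega_M(t)=\max\big\{|M^{\mathrm{id},\rho}-M|_1:\ \pi,\rho\text{ permutations of }[n],\ |M^{\pi,\rho}-M|_1\le t\big\}.$$

Using rows would give the same function, because $M+M^\top=\mathbf e\mathbf e^\top$ implies

$$|M^{\pi,\rho}-M|_1=|M^{\rho,\pi}-M|_1.\tag{1}$$

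We call a model

- *compact* if $\ \lim_{k\to\infty}\sup_n\sup_{M\in\mathbb C_n}\varepsilon_k(M)=0$;
- *rigid* if $\ \lim_{t\to0}\limsup_{n\to\infty}\sup_{M\in\mathbb C_n}\omega_M(t)=0$.

Exchanging items with identical rows does not violate rigidity.

### 2.2 Partial observation model

Let $G=(V,E)$ have $n$ vertices, none isolated. A uniformly random bijection $\sigma:V\to[n]$ assigns the items to the vertices. Independently for each edge, we observe

$$Y_{vu}=1-Y_{uv}\sim\mathrm{Ber}(M^\sigma_{vu}).$$

The minimax risk is

$$\mathcal R(G,\mathbb C_n)=\inf_{\widehat M}\sup_{M\in\mathbb C_n}\mathbb E\,|\widehat M-M^\sigma|_2^2 .$$

Estimators may be randomized and may use $\sigma$, although ours do not use it. In lower bounds we draw $M$ uniformly from the relabelings of one matrix. Then $\sigma$ is independent of $(M^\sigma,Y)$ and can be ignored.

A model is *universally estimable* if $\mathcal R(G_n,\mathbb C_n)\to0$ for every sequence of graphs with $\mathcal D(G_n)\to0$. We will work with

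$$h=h(G)=\Big(\frac1n\sum_{v\in V}\frac1{d_v}\Big)^{1/2}.$$

Since $\mathcal D\le h\le\sqrt{\mathcal D}$, the conditions $h\to0$ and $\mathcal D\to0$ are equivalent.

## 3 Main results

Proofs of the results in this section are given in Section 5.

### 3.1 Universal estimability: a characterization

For $n\ge4m$, let $G_{n,m}$ consist of $\lfloor n/(2m)\rfloor-1$ disjoint copies of $K_{m,m}$ and a clique on the remaining vertices. Its minimum degree is $m$.

**Theorem 1.** *For every model $\mathbb C$, the following are equivalent.*

(a) *The model is universally estimable.*

(b) $\lim_{m\to\infty}\limsup_{n\to\infty}\mathcal R(G_{n,m},\mathbb C_n)=0$.

(c) *The model is compact and rigid.*

(d) *For every sequence of graphs with $\mathcal D(G_n)\to0$, the estimator of Section 3.2, suitably tuned, runs in polynomial time and is consistent uniformly over $\mathbb C_n$.*

Thus a model that can be estimated from many separate bicliques can also be estimated on graphs with no short cycles, poor expansion and very unequal degrees. The degrees may grow arbitrarily slowly with $n$.

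### 3.2 Arbitrary models: an efficient estimator

A *random arc* $(v,u)$ consists of a uniformly random vertex $v$, its *tail*, and a uniformly random neighbor $u$ of $v$, its *head*. Its law is $w(v,u)=1/(nd_v)$ on adjacent pairs. Drawing a head given a tail, or a tail given a head, always refers to the conditional laws of $w$.

The Complete-Sample-Match (CSM) estimator has parameters $\theta\in(0,1]$ and $m\ge1$, and proceeds in three steps.

**(1) Completion step:** Over vectors $f_v,g_u$ in the unit ball of $\mathbb R^{2n}$, minimize

$$\sum_{v,u}w(v,u)\Big[(Y_{vu}-N_{vu})^2+\|f_v\|^2+\|g_u\|^2\Big],\qquad N_{vu}=\theta^{-1}\langle f_v,g_u\rangle,\tag{2}$$

to additive accuracy $1/n$. This is a convex program in the Gram matrix. It defines $N_{vu}$ for all pairs of vertices.

**(2) Sampling step:** To form a *table* for a vertex $z$, draw a head $u$ given the tail $z$, and then a tail $v$ given $u$. Draw $m$ independent heads $u_1,\dots,u_m$ given $v$. Draw $m-1$ further independent tails given $u$, and insert $z$ among them at a uniformly random position to obtain $v_1,\dots,v_m$. The table is the matrix $(N_{v_au_b})_{a,b\in[m]}$, clipped to $[0,1]$.

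**(3) Matching step:** For each ordered pair $(z,z')$, form independent tables $S$ for $z$ and $\widetilde S$ for $z'$. Put $S'=\mathbf e\mathbf e^\top-\widetilde S^\top$, so that the inserted copy of $z'$ indexes a column of $S'$. Permute the rows and columns of $S'$ to minimize $|S-S'|_1$, breaking ties by a fixed rule. If $z$ was inserted in row $a$ of $S$, and the column of $z'$ has moved to position $b$, output $[\widehat M_{\mathsf{CSM}}]_{zz'}=S_{ab}$.

The running time is $(m!)^2\,\mathrm{poly}(n,m,1/\theta)$.

**Theorem 2.** *For every graph $G$ without isolated vertices, every comparison matrix $M$, all integers $k,\ell\ge1$ and every $t\in(0,1]$,*

$$\mathbb E\,|\widehat M_{\mathsf{CSM}}-M^\sigma|_2^2\le\omega_M(t)+\frac{C\eta}{t},$$

*where*

$$\eta=\varepsilon_\ell(M)+\theta\sqrt\ell+\theta^{-3}\sqrt{\varepsilon_k(M)+kh}+\sqrt{k/m}.$$

The topology enters only through $h$. For a compact and rigid model, any fixed accuracy is therefore attained in polynomial time on all graphs whose minimum degree exceeds a constant.

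The first two steps do not need rigidity. They produce, for a typical vertex, an approximation to a random $m\times m$ submatrix of $M$ in which that vertex indexes a row. Rigidity ensures that two such submatrices can be aligned in essentially one way.

### 3.3 Finitely many types: the risk on every graph

Fix $k\ge2$, a probability vector $p$ on $[k]$ with positive rational entries, and a comparison matrix $B\in(0,1)^{k\times k}$ with distinct rows. When $np$ is integral, let $\mathbb C_n(B,p)$ consist of the matrices $(B(\tau(i),\tau(j)))_{i,j}$ in which $np_x$ items have type $x$.

A *symmetry* of $(B,p)$ is a pair $(\pi,\rho)\ne(\mathrm{id},\mathrm{id})$ of $p$-preserving permutations of $[k]$ with $B^{\pi,\rho}=B$. If one exists, then $\rho\ne\mathrm{id}$ because the rows are distinct. Hence $\omega_M(0)$ is bounded away from zero, and the model is not universally estimable by Theorem 1. Otherwise, the following holds.

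**Theorem 3.** *Suppose that $(B,p)$ has no symmetry. There are constants $c,C>0$, depending only on $(B,p)$, such that for every admissible $n\ge C$ and every graph $G$ on $n$ vertices,*

$$\frac cn\sum_{v\ne v_0}e^{-Cd_v}\ \le\ \mathcal R\big(G,\mathbb C_n(B,p)\big)\ \le\ \frac Cn\sum_{v\ne v_0}e^{-cd_v},$$

*where $v_0$ is a vertex of minimum degree. The upper bound also holds for the expected fraction of items whose type is estimated incorrectly.*

One vertex is omitted because its type is determined by the other types and the known counts.

## 4 Dependence on the model

We now evaluate the two conditions in five examples.

**(1) SST matrices.** The rows are totally ordered entrywise, so the mean absolute difference of two rows is the difference of their means. Group the items into $k$ bins by row mean. Averaging rows and then columns within bins changes $M$ by at most $2/k$ in $|\cdot|_1$, so $\varepsilon_k(M)^2\le2/k$.

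Once the items are sorted, all columns of $M$ and $M^{\mathrm{id},\rho}$ are monotone in the same direction. The $\ell_1$ rearrangement inequality gives $|M^{\mathrm{id},\rho}-M|_1\le|M^{\pi,\rho}-M|_1$, so $\omega_M(t)\le t$. The SST model is therefore universally estimable from one assignment. The rate given by Theorem 2 is slower than the one obtained in [PMM+17] from two.

**(2) A population split between two rankings.** Fix $\alpha\in(0,1)$ and $\lambda\in(0,1/2]$. Consider the matrices

$$M_{ij}=\tfrac12+\lambda\big[\alpha\,\mathrm{sgn}(\pi_1(j)-\pi_1(i))+(1-\alpha)\,\mathrm{sgn}(\pi_2(j)-\pi_2(i))\big],$$

where $\pi_1,\pi_2$ are arbitrary rankings. This model is compact, by intersecting the bins of its two SST components. It is universally estimable if and only if $\alpha\ne1/2$.

Indeed, if $\alpha\ne1/2$, each entry determines both signs. An approximate symmetry of $M$ is then one of each component, and $\omega_M(t)\le C_\alpha t$. If $\alpha=1/2$, take $n$ even, let $\pi_1=\mathrm{id}$, and let $\pi_2$ exchange $i$ with $i+n/2$. Then $M^{\pi_2}=M$, while $|M^{\mathrm{id},\pi_2}-M|_1\to\lambda$.

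**(3) Rock, paper, scissors.** Let three types beat one another cyclically with probability $3/4$. The only pairs that preserve $B$ are simultaneous cyclic shifts. The model is thus universally estimable if and only if the three proportions are not all equal. In particular, bounded rank does not suffice.

**(4) A model with no local information.** Take

$$p=(\tfrac16,\tfrac13,\tfrac12),\qquad B(1,2)=\tfrac34,\qquad B(2,3)=\tfrac7{12},\qquad B(3,1)=\tfrac23 .$$

Every type has score $\sum_yp_yB(x,y)=1/2$. On a rooted tree with independent types, integrating out one leaf at a time shows that the outcomes are independent fair coins, independent of the type of the root.

Now fix $d$ and consider $d$-regular graphs of growing girth. An estimate of $M^\sigma_{vu}$ that uses only outcomes within a bounded distance of $v$ and $u$ is asymptotically no better than the constant $1/2$. However, the proportions are distinct, so there is no symmetry. Theorem 3 gives risk at most $Ce^{-cd}$ on all of these graphs.

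**(5) Separate permutations are needed.** Take nine equally common types $(i,a)\in[3]\times\mathbb Z_3$, and let $B((i,a),(j,b))=\frac12+\gamma_{ij}(a+b)$. Here $\gamma_{ji}=-\gamma_{ij}$, and the nine values $\gamma_{ij}(s)$ with $i<j$ are distinct numbers in $(0,1/2)$.

A permutation $\pi$ with $B^\pi=B$ must preserve the first coordinate and shift the second by amounts $s_i$ with $s_i+s_j=0$ for all $i\ne j$. It is therefore the identity. Yet shifting all rows by $+1$ and all columns by $-1$ is a symmetry. This model has no automorphism and is not universally estimable.

## 5 Proofs

We use four standard inequalities.

- **Grothendieck.** For real $c_{ij}$ and vectors $f_i,g_j$ in the unit ball of a Hilbert space, $|\sum c_{ij}\langle f_i,g_j\rangle|\le2\max_{a_i,b_j\in\{\pm1\}}\sum c_{ij}a_ib_j$.
- **Contraction** [LT91, Theorem 4.12]. If the $\xi_i$ are independent random signs and the $\varphi_i$ are $L$-Lipschitz with $\varphi_i(0)=0$, then $\mathbb E\sup_{s}|\sum\xi_i\varphi_i(s_i)|\le2L\,\mathbb E\sup_s|\sum\xi_is_i|$, where $s$ ranges over any bounded set.
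- **Shearer** [CGFS86]. If a random index set $T$ contains each index with probability $q$, then $\mathbb E_TH(Z_T)\ge qH(Z)$. The same holds for conditional entropies.
- **Donsker–Varadhan.** If $\mathbb Ee^{\chi(a,Y)}\le1$ for every fixed $a$, then $\mathbb E\chi(A,Y)\le I(A;Y)$ for every random variable $A$.

### 5.1 Proof of Theorem 2

We may assume that $\eta\le1$. Put $\varepsilon=\varepsilon_k(M)$, and let $\tau$ attain it. Discard empty classes, let $p$ list the class proportions, and let $B$ be the matrix of block averages. Then $B$ is a comparison matrix.

We first pass to independent types. Draw $(X_v)_{v\in V}$ independently from $p$. Change as few coordinates as possible to make the proportions exactly $p$, treating the vertices symmetrically. Then assign the items of each class at random to the vertices of that type. This produces a uniform $\sigma$ with $\Pr\{X_v\ne\tau(\sigma(v))\}\le\frac12\sqrt{k/n}$, and we generate $Y$ from $\sigma$. Since $h^2\ge1/n$,

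$$\mathbb E\,|M^\sigma_{vu}-B(X_v,X_u)|\le2\varepsilon+\sqrt k\,h\qquad\text{for all }v,u.\tag{3}$$

We write $\mathsf A$ for averages over random arcs and walks, with the types and the data held fixed. We have $\sum w(v,u)^2=h^2/n$, so the Cauchy–Schwarz inequality gives

$$\sum_u\Big(\sum_vw(v,u)^2\Big)^{1/2}\le h,\qquad\sum_v\Big(\sum_uw(v,u)^2\Big)^{1/2}\le h.\tag{4}$$

Let $p_v$ be the law of $X_u$ given the tail $v$, and let $p^u$ be the law of $X_v$ given the head $u$. Bounding the mean absolute deviation of each coordinate by its standard deviation, and using (4), we get

$$\mathbb E\mathsf A\|p_v-p\|_1\le\sqrt k\,h,\qquad\mathbb E\mathsf A\|p^u-p\|_1\le\sqrt k\,h.\tag{5}$$

A *three-step walk* $(v',u,v,u')$ consists of a random arc $(v',u)$, a fresh tail $v$ given $u$, and a fresh head $u'$ given $v$. The following lemma is proved in Section 5.1.2.

**Lemma 1.** *The output of the completion step satisfies*

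$$\mathbb E\mathsf A\,|N_{v'u'}-B(X_{v'},X_{u'})|\le C\eta .$$

Let $z,z'$ be independent uniform vertices. Let $\mathbf x,\mathbf y\in[k]^m$ list the types of the vertices that index the rows and columns of $S$. Let $\mathbf x',\mathbf y'$ do the same for $S'$ after it has been permuted. Write $B[\mathbf x,\mathbf y]=(B(x_a,y_b))_{a,b}$, and let $\mathrm{tv}(\mathbf x)$ be the total variation distance between $p$ and the empirical law of $\mathbf x$. Define

$$\begin{aligned}
\Delta_1&=|S-B[\mathbf x,\mathbf y]|_1+|S'-B[\mathbf x',\mathbf y']|_1,\\
\Delta_2&=\mathrm{tv}(\mathbf x)+\mathrm{tv}(\mathbf x')+\mathrm{tv}(\mathbf y)+\mathrm{tv}(\mathbf y')+2k^2/n+2\varepsilon .
\end{aligned}$$

Neither quantity depends on how $S'$ was permuted.

Each entry of a table joins the ends of a three-step walk, so Lemma 1 gives $\mathbb E\Delta_1\le C\eta$. Up to order, each of the four lists consists of $m$ conditionally independent draws from some $p_v$ or $p^u$. By (5), each $\mathrm{tv}$ term has mean at most $\sqrt{k/m}+\sqrt k\,h$. Since $k^2/n\le(kh)^2\le\eta$, we also have $\mathbb E\Delta_2\le C\eta$.

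Some permutation of the rows of $S'$ makes the row types agree with $\mathbf x$ outside a fraction $\mathrm{tv}(\mathbf x)+\mathrm{tv}(\mathbf x')$ of the positions, and likewise for the columns. The minimum in the matching step is therefore at most $\Delta_1+\Delta_2$. Hence the minimizer satisfies

$$|B[\mathbf x,\mathbf y]-B[\mathbf x',\mathbf y']|_1\le2\Delta_1+\Delta_2.\tag{6}$$

We convert this alignment into permutations of $[n]$. Start from the empirical law of the pairs $(x_a,x'_a)$. Remove mass until both marginals are at most $p$, and round every entry down to a multiple of $1/n$. This removes at most $\mathrm{tv}(\mathbf x)+\mathrm{tv}(\mathbf x')+k^2/n$.

What remains is realized by an injection from a subset of $[n]$ into $[n]$, which we extend to a permutation $\pi$. For uniform $i$, the law of $(\tau(i),\tau(\pi(i)))$ differs from the original empirical law, in total variation, by at most the removed mass. Construct $\rho$ from $(\mathbf y,\mathbf y')$ in the same way. Using (6), we obtain

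$$|M^{\pi,\rho}-M|_1\le2\Delta_1+2\Delta_2,\qquad|B[\mathbf x,\mathbf y']-B[\mathbf x,\mathbf y]|_1\le|M^{\mathrm{id},\rho}-M|_1+\Delta_2 .$$

The function $\omega_M$ is nondecreasing and at most one, so $\omega_M(s)\le\omega_M(t)+s/t$ for all $s\geq 0$. It follows that

$$|S-B[\mathbf x,\mathbf y']|_1\le\omega_M(t)+3(\Delta_1+\Delta_2)/t .$$

Given the head $u$ drawn in the sampling step, $z$ has the same law as the other tails. Therefore, given the types, the data and the sampled lists of vertices, the positions $a,b$ in the matching step are independent and uniform. At that position, $B[\mathbf x,\mathbf y']$ equals $B(X_z,X_{z'})$. Hence

$$\mathbb E\,\big|[\widehat M_{\mathsf{CSM}}]_{zz'}-B(X_z,X_{z'})\big|=\mathbb E\,|S-B[\mathbf x,\mathbf y']|_1\le\omega_M(t)+C\eta/t .$$

The theorem follows from (3), since all entrywise errors are at most one. ∎

#### 5.1.1 A decoupling lemma

The proof of Lemma 1 uses the following fact. Averages over the neighbors of a vertex cannot predict its type, even when the quantities being averaged are chosen with knowledge of all the types.

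**Lemma 2.** *For each type $x$, let $(b^x_u)_u$ and $(\tilde b^x_u)_u$ be vectors in the unit ball of a Hilbert space, depending arbitrarily on the types and the data. Put $\Psi(v,x)=\langle\mathsf A[b^x_u\mid v],\mathsf A[\tilde b^x_u\mid v]\rangle$. Then*

$$\mathbb E\,\Big|\mathsf A\Psi(v,X_v)-\mathsf A\sum_xp_x\Psi(v,x)\Big|\le Ckh .$$

*The same holds with heads and tails exchanged.*

*Proof.* Let $w(v)$ be the marginal law of $v$. It suffices to show, for each $x$, that

$$\sum_vw(v)\,(\mathbf 1\{X_v=x\}-p_x)\,\Psi(v,x)$$

has expected absolute value at most $Ch$. This sum is a bilinear form in the two families of vectors. By Grothendieck's inequality and polarization, its absolute value is at most

$$4\sup_{b\in[-1,1]^V}\Big|\sum_vw(v)\,(\mathbf 1\{X_v=x\}-p_x)\,\big(\mathsf A[b_u\mid v]\big)^2\Big| .$$

This supremum is over a deterministic set, and the $X_v$ are independent. Symmetrization replaces the centered indicator by $\xi_v\mathbf 1\{X_v=x\}$ at the cost of a factor of two. Condition on $X$, and apply the contraction inequality to the functions $s\mapsto\mathbf 1\{X_v=x\}s^2/w(v)$, which are 2-Lipschitz on $|s|\le w(v)$. The expected supremum is then at most

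$$8\,\mathbb E\sup_b\Big|\sum_{v,u}w(v,u)\xi_vb_u\Big|=8\sum_u\mathbb E\Big|\sum_vw(v,u)\xi_v\Big|\le8h,$$

by (4). The exchanged statement uses the other half of (4). ∎

#### 5.1.2 Proof of Lemma 1

**A feasible point.** Let $B(x,y)=\sum_js_j\phi_j(x)\psi_j(y)$ be the singular value decomposition of $B$ as a kernel on $L^2(p)$. Define

$$B_\theta=\sum_j(s_j-\theta)_+\,\phi_j\otimes\psi_j,\qquad R=B-B_\theta=\sum_j\min(s_j,\theta)\,\phi_j\otimes\psi_j,$$

and

$$f^*_v=\Big(\sqrt{\theta(s_j-\theta)_+}\,\phi_j(X_v)\Big)_j,\qquad g^*_u=\Big(\sqrt{\theta(s_j-\theta)_+}\,\psi_j(X_u)\Big)_j .$$

We have $\theta(s-\theta)_+\le s^2$ and $\sum_js_j^2\phi_j(x)^2=\sum_yp_yB(x,y)^2\le1$, and similarly for $\psi_j$. These vectors are therefore feasible in (2), and they give $N^*_{vu}=B_\theta(X_v,X_u)$.

The kernel $R$ has entries bounded by $2/\theta$ and operator norm at most $\theta$. Averaging the best $\ell$-block approximation of $M$ over the blocks of $\tau$ gives a kernel of rank at most $\ell$ within $\varepsilon_\ell(M)$ of $B$. Consequently,

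$$\sum_{x,y}p_xp_yR(x,y)^2=\sum_j\min(s_j,\theta)^2\le\ell\theta^2+\varepsilon_\ell(M)^2.\tag{7}$$

**The basic inequality.** Put $W_{vu}=Y_{vu}-B(X_v,X_u)$ and

$$\Gamma(f,g)=\mathsf A\big[\|f_v\|^2+\|g_u\|^2-2\theta^{-1}R(X_v,X_u)\langle f_v,g_u\rangle\big].$$

Comparing the objective (2) at $(f,g)$ and at $(f^*,g^*)$ gives

$$\mathsf A(N-N^*)^2+\Gamma(f,g)\le\Gamma(f^*,g^*)+2\mathsf A[W(N-N^*)]+1/n.\tag{8}$$

The ends of an arc have independent types, so

$$\mathbb E\Gamma(f^*,g^*)=2\sum_j\theta(s_j-\theta)_+-2\sum_j\min(s_j,\theta)(s_j-\theta)_+=0 .$$

Split $W$ into $Y-M^\sigma$ and a remainder controlled by (3). Given $\sigma$, and for fixed signs $a_v,b_u$, the sum $\mathsf A[(Y-M^\sigma)_{vu}a_vb_u]$ has one independent centered term for each edge. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $Ch^2/n$. Its maximum over the $4^n$ choices of signs has mean at most $Ch$. By Grothendieck's inequality, the right side of (8) thus has mean at most $C\theta^{-1}(\varepsilon+\sqrt k\,h)$.

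**Neighbors of the same type have similar vectors.** Let $\bar g(v,y)=\mathsf A[g_u\mid v,\,X_u=y]$, with value zero if $p_v(y)=0$. Put

$$F(v,x)=\mathsf A[R(x,X_u)g_u\mid v]=\sum_yp_v(y)R(x,y)\bar g(v,y).$$

The cross term in $\Gamma(f,g)$ equals $-2\theta^{-1}\mathsf A\langle f_v,F(v,X_v)\rangle$. Completing the square gives

$$\Gamma(f,g)\ge\mathsf A\|g_u\|^2-\theta^{-2}\mathsf A\|F(v,X_v)\|^2 .$$

Moreover,

$$\begin{aligned}
\mathbb E\mathsf A\|F(v,X_v)\|^2
&\overset{\rm(i)}\le\mathbb E\mathsf A\sum_xp_x\Big\|\sum_yp_yR(x,y)\bar g(v,y)\Big\|^2+C\theta^{-2}kh\\
&\overset{\rm(ii)}\le\theta^2\,\mathbb E\mathsf A\sum_yp_y\|\bar g(v,y)\|^2+C\theta^{-2}kh\\
&\overset{\rm(iii)}\le\theta^2\,\mathbb E\mathsf A\|\bar g(v,X_u)\|^2+C\theta^{-2}kh .
\end{aligned}$$

Step (i) applies Lemma 2 to the vectors $\frac\theta2R(x,X_u)g_u$, and then replaces $p_v$ by $p$ using (5). Step (ii) uses the operator norm of $R$, and step (iii) uses (5) again.

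Since $\bar g(v,X_u)$ is a conditional mean of $g_u$, we have $\mathsf A\|g_u\|^2-\mathsf A\|\bar g(v,X_u)\|^2=\mathsf A\|g_u-\bar g(v,X_u)\|^2$. Substituting into (8) yields

$$\mathbb E\mathsf A(N-N^*)^2+\mathbb E\mathsf A\|g_u-\bar g(v,X_u)\|^2\le C\zeta,\qquad\zeta:=\theta^{-4}(\varepsilon+kh).\tag{9}$$

**Passing along a walk.** Define the conditional variance

$$\Psi(u,y)=\mathsf A\big[\|\bar g(v,y)\|^2\mid u\big]-\big\|\mathsf A[\bar g(v,y)\mid u]\big\|^2 .$$

A variance is at most the mean squared distance to any fixed point. Taking that point to be $g_u$ and using (9) gives $\mathbb E\mathsf A\Psi(u,X_u)\le C\zeta$.

Both terms of $\Psi$ have the form required by the exchanged version of Lemma 2; for the first, take one family to be the constant $1$. The tails $v,v'$ of a three-step walk are independent given $u$, so

$$\mathbb E\mathsf A\sum_yp_y\|\bar g(v,y)-\bar g(v',y)\|^2=2\,\mathbb E\mathsf A\sum_yp_y\Psi(u,y)\le C\zeta .$$

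Given $(v',u,v)$, the type $X_{u'}$ has law $p_v$. Combining the last display with (5), and with (9) for the arc $(v,u')$, gives

$$\mathbb E\mathsf A\|g_{u'}-\bar g(v',X_{u'})\|^2\le C\zeta.\tag{10}$$

Jensen's inequality and the first term of (9) give

$$\mathbb E\mathsf A\sum_yp_{v'}(y)\Big(\theta^{-1}\langle f_{v'},\bar g(v',y)\rangle-B_\theta(X_{v'},y)\Big)^2\le C\zeta .$$

By (5), replacing $p_{v'}$ by $p_v$ here costs at most $C\theta^{-2}\sqrt k\,h\le C\zeta$. Together with (10), this shows that

$$\mathbb E\mathsf A\big(N_{v'u'}-B_\theta(X_{v'},X_{u'})\big)^2\le C\theta^{-2}\zeta .$$

Finally, (5) and (7) give $\mathbb E\mathsf A\,R(X_{v'},X_{u'})^2\le\ell\theta^2+\varepsilon_\ell(M)^2+C\zeta$. Since $B=B_\theta+R$, taking square roots proves the lemma. ∎

### 5.2 Proof of Theorem 1

**(c) implies (d), and hence (a).** Let $\bar\varepsilon_k$ be the supremum of $\varepsilon_k$ over the model, and choose

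$$m=\lceil\sqrt{\log n}\rceil,\quad k=\big\lfloor\min(m,1/h)^{1/2}\big\rfloor,\quad\theta=\min\{1,(\bar\varepsilon_k+kh)^{1/12}\},\quad\ell=\lceil1/\theta\rceil .$$

The running time is polynomial in $n$. If $h\to0$, then $k\to\infty$ and $kh\to0$. Compactness then gives $\theta\to0$, and $\eta\to0$ uniformly over the model. Apply Theorem 2, let $n\to\infty$, and then let $t\to0$.

**(a) implies (b).** If (b) fails, there are $m_j\to\infty$ and increasing $n_j$ for which $\mathcal R(G_{n_j,m_j},\mathbb C_{n_j})$ is bounded away from zero. Using complete graphs for the other values of $n$ gives a sequence that contradicts (a).

**(b) implies (c).** Consider the following experiment. Draw $i_1,\dots,i_m,j_1,\dots,j_m$ independently and uniformly from $[n]$, and observe the array $U$ with conditionally independent entries $U_{ab}\sim\mathrm{Ber}(M_{i_aj_b})$. Let primes denote an independent copy, and define

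$$r_m(M)=\min_\chi\mathbb E\big(\chi(U,U')-M_{i_1i'_1}\big)^2,$$

where $\chi$ ranges over functions with values in $[0,1]$. We prove the following lemma below.

**Lemma 3.** *For fixed $m$, we have $\sup_{M\in\mathbb C_n}r_m(M)\le4\mathcal R(G_{n,m},\mathbb C_n)+o(1)$ as $n\to\infty$.*

Fix $M$ and an optimal $\chi$. Independently for each item $i$, draw a label $\tau(i)$ from the law of $U$ given $i_1=i$. The matrix $(\chi(\tau(i),\tau(j)))_{i,j}$ has expected squared distance at most $r_m(M)+1/n$ from $M$, where $1/n$ accounts for the diagonal. Therefore

$$\varepsilon_{2^{m^2}}(M)^2\le r_m(M)+1/n.\tag{11}$$

Next, suppose that $|M^{\pi,\rho}-M|_1\le t$. Run the experiment with the items $\rho(i_a)$ and $\pi(j_b)$, which are again independent and uniform, and call the result $\widetilde U$. By (1), we can couple the arrays so that $\Pr\{\widetilde U\ne U\}\le m^2t$.

The quantities $\chi(U,U')$ and $\chi(\widetilde U,U')$ approximate $M_{i_1i'_1}$ and $M_{\rho(i_1)i'_1}$, respectively, with mean absolute error at most $\sqrt{r_m(M)}$. The triangle inequality and (1) give

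$$\omega_M(t)\le2\sqrt{r_m(M)}+m^2t.\tag{12}$$

By (b) and Lemma 3, $\limsup_n\sup_{M\in\mathbb C_n}r_m(M)\to0$ as $m\to\infty$. Inequality (12) then gives rigidity. Inequality (11) gives compactness, since $\varepsilon_k(M)=0$ when $n\le k$. ∎

#### 5.2.1 Proof of Lemma 3

Fix $M$, and put the uniform prior on its relabelings. The minimax risk is at least the Bayes risk, which is attained by $\mathbb E[M^\sigma\mid Y]$. Let $Y^s$ be the array of outcomes on the $s$-th biclique, and let $v(s,a)$ be the $a$-th vertex on its left side.

Fix $a,a'\in[m]$. The Bayes estimator is equivariant under permutations of the bicliques. If two ordered pairs of distinct bicliques have the same outcome arrays, then some such permutation fixes $Y$ and maps one pair to the other. For $s\ne s'$, the estimate at $(v(s,a),v(s',a'))$ therefore has the form $\widehat\chi(Y^s,Y^{s'})$, where the random function $\widehat\chi$ does not depend on $s,s'$.

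The mean squared error over these pairs is thus at least $\min_\chi Q(\chi)$, where

$$Q(\chi)=\operatorname*{avg}_{s\ne s'}\Big(\chi(Y^s,Y^{s'})-M^\sigma_{v(s,a)v(s',a')}\Big)^2 .$$

The items on any four bicliques are within total variation distance $O(m^2/n)$ of independent uniform items. For fixed $\chi$, it follows that $Q(\chi)$ has mean at least $r_m(M)-O(m^2/n)$ and variance $O(m^2/n)$, uniformly in $M$.

The function $Q$ is 2-Lipschitz in the supremum norm, on a cube whose dimension depends only on $m$. Chebyshev's inequality on a finite net gives $\mathbb E\min_\chi Q(\chi)\ge r_m(M)-o(1)$, uniformly in $M$. As $a,a'$ vary, the pairs considered make up a fraction $1/4-o(1)$ of all pairs of vertices. ∎

### 5.3 Proof of Theorem 3

#### 5.3.1 Upper bound for independent types

We first let the types $X_v$ be independent with law $p$, and we allow isolated vertices. Let $X'$ be a draw from the posterior law of $X$ given $Y$. Then $(X,X',Y)$ and $(X',X,Y)$ have the same law. Write

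$$Z_v=(X_v,X'_v),\qquad\delta_v=\Pr\{X_v\ne X'_v\},\qquad\Lambda=\sum_vH(X'_v\mid X_v).$$

We will show that

$$\sum_v\delta_v\le C\sum_ve^{-cd_v}.\tag{13}$$

Call an edge $vu$ a *conflict* if $B(X_v,X_u)\ne B(X'_v,X'_u)$. We need two lemmas, which are proved in Section 5.3.4.

**Lemma 4.** *The expected number of conflicts is at most $C\Lambda$.*

**Lemma 5.** *Let $T(q)$ contain each vertex independently with probability $q$, independently of $Z$. For each $v$ in a subset of $V$, let $q_v\in(0,1)$, and let $F_v$ be a function of $T(q_v)\setminus\{v\}$ and of the values of $Z$ on that set. Then*

$$\sum_v\frac{1-q_v}{q_v}\,I(X_v;F_v)\le\Lambda .$$

*The same holds with $X'_v$ in place of $X_v$.*

Call a set $F\subseteq[k]^2$ *full* if it supports a probability law with both marginals equal to $p$. For a law $\mu$ on $[k]^2$, let $\mathrm{kl}(\mu)$ be the sum of the KL divergences of its two marginals from $p$. By continuity and compactness, there is $c_0>0$ such that

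$$\mu(F^c)+\mathrm{kl}(\mu)\ge c_0\qquad\text{for every law $\mu$ and every $F$ that is not full.}\tag{14}$$

Define

$$F^\perp=\{(x,x'):B(x,y)=B(x',y')\text{ for all }(y,y')\in F\}.$$

We claim that *if $F$ and $F^\perp$ are both full, then $F^\perp$ is the diagonal.*

Suppose that $(x,x')$ and $(x,x'')$ lie in $F^\perp$. Every type occurs as a second coordinate in $F$, so rows $x'$ and $x''$ of $B$ coincide, and $x'=x''$. The same argument applies to the other coordinate. Being full, $F^\perp$ is therefore the graph of a $p$-preserving permutation $\pi$. The columns of $B$ are also distinct, so $F$ is likewise the graph of a $p$-preserving permutation $\rho$. Since $B^{\pi,\rho}=B$ and there is no symmetry, $\pi=\mathrm{id}$. This proves the claim.

Choose a constant $L\ge1$ with $2^{k^2}e^{-c_0L/2}\le1/2$. For a vertex with $d_v\ge2L$, put

$$q_v=L/d_v,\qquad F_v=\{Z_u:\ u\text{ is a neighbor of }v\text{ in }T(q_v)\}.$$

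By the claim, an error at $v$ forces one of three cases.

**Case 1, $Z_v\notin F_v^\perp$:** Some sampled edge at $v$ is a conflict. This has probability at most $q_v\kappa_v$, where $\kappa_v$ is the expected number of conflicts at $v$.

**Case 2, $F_v^\perp$ is not full:** Apply (14) to the set $F_v^\perp$ and the conditional law of $Z_v$ given $F_v$. Averaging over $F_v$ gives

$$c_0\Pr\{F_v^\perp\text{ is not full}\}\le q_v\kappa_v+I(X_v;F_v)+I(X'_v;F_v).$$

**Case 3, $F_v$ is not full:** Let $\nu_v$ be the empirical law of $Z_u$ over all neighbors of $v$. Each of $X$ and $X'$ has independent coordinates with law $p$. Hoeffding's inequality therefore gives $\mathrm{kl}(\nu_v)\le c_0/2$ outside an event of probability $Ce^{-cd_v}$.

Condition on a value of $Z$ satisfying this bound. By (14), every set $F$ that is not full has $\nu_v(F^c)\ge c_0/2$, so it contains $F_v$ with probability at most $e^{-c_0L/2}$. By a union bound, $F_v$ is full with conditional probability at least $1/2$. Hence

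$$\Pr\{X_v\ne X'_v,\ F_v\text{ is not full}\}\le\delta_v/2+Ce^{-cd_v}.$$

Adding the three cases and absorbing the term $\delta_v/2$, we obtain

$$\delta_v\le C\big[\kappa_v/d_v+I(X_v;F_v)+I(X'_v;F_v)+e^{-cd_v}\big].$$

Multiply by $d_v+1$, sum over $v$, and apply Lemmas 4 and 5, noting that $(1-q_v)/q_v\ge d_v/(2L)$. Vertices of degree below $2L$ satisfy $(d_v+1)\delta_v\le Ce^{-cd_v}$ trivially. Thus, for some constant $C_1$,

$$\sum_v(d_v+1)\delta_v\le C_1\Lambda+C\sum_ve^{-cd_v}.\tag{15}$$

For every $a\ge0$, Fano's inequality and a maximization over $\delta_v$ give

$$H(X'_v\mid X_v)\le\delta_v\log(ek/\delta_v)\le a\delta_v+ke^{-a}.$$

Taking $a=d_v/(2C_1)$ and substituting into (15) proves (13).

#### 5.3.2 Upper bound for fixed counts

Delete $v_0$, and split the other vertices into two parts by fair coin flips. Apply the preceding estimator to each induced subgraph.

Suppose that a part has $s\le3n/4$ vertices. The law of its types has a density with respect to $p^{\otimes s}$. This density is a ratio of two multinomial probabilities: the probability that $n-s$ independent draws supply the remaining counts, divided by the probability that $n$ draws have counts $np$. By Stirling's formula, the numerator is at most $C(n-s)^{-(k-1)/2}$ and the denominator is at least $cn^{-(k-1)/2}$. The density is therefore bounded, and (13) holds for this part with a larger constant.

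The degree $d'_v$ of $v$ within its own part is binomial with at least $d_v-1$ trials and success probability $1/2$. Hence $\mathbb Ee^{-cd'_v}\le Ce^{-c'd_v}$ for some $c'>0$. The probability that a part has more than $3n/4$ vertices is at most $2e^{-n/8}$, which is at most $2e^{-d_v/8}$ for every $v$. The expected number of errors outside $v_0$ is thus at most $C\sum_{v\ne v_0}e^{-cd_v}$.

Give $v_0$ a type whose estimated count falls short of its known count. This choice is wrong only if another vertex is wrong. Finally, the matrix formed from the estimated types has loss at most $2/n$ times the number of errors. ∎

#### 5.3.3 Lower bound

Use the uniform prior on type assignments, and fix $v\ne v_0$. With probability at least $c$, the vertices $v$ and $v_0$ have different types $x,x'$. Reveal all the other types. Two equally likely assignments remain, and they differ by a swap.

Let $b=\min B>0$. At most $d_v+d_{v_0}\le2d_v$ edges are affected by the swap, so the likelihood ratio lies between $b^{2d_v}$ and $b^{-2d_v}$. Each assignment therefore has posterior probability at least $b^{2d_v}/2$.

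Rows $x$ and $x'$ of $B$ differ in some column $y$, and at least $np_y-2\ge cn$ revealed vertices have type $y$. The posterior variances of the entries in row $v$ consequently sum to at least $cnb^{2d_v}$. Summing over $v\ne v_0$ and dividing by $n^2$ proves the bound. ∎

#### 5.3.4 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Orient each edge $e=(v,u)$, and put

$$W_e=Y_{vu}-B(X_v,X_u),\qquad D_e=B(X'_v,X'_u)-B(X_v,X_u).$$

Since $(X',Y)$ and $(X,Y)$ have the same law, $\mathbb E(W_e-D_e)^2=\mathbb EW_e^2$. That is, $\mathbb ED_e^2=2\,\mathbb ED_eW_e$.

Condition on $X$. If $X'$ is replaced by a fixed labeling, Hoeffding's lemma gives $\mathbb E\exp\sum_e(2D_eW_e-D_e^2/2)\le1$. The Donsker–Varadhan inequality then yields

$$\frac12\,\mathbb E\sum_eD_e^2=\mathbb E\sum_e\Big(2D_eW_e-\frac{D_e^2}2\Big)\le I(X';Y\mid X)\le H(X'\mid X)\le\Lambda .$$

Every conflict has $D_e^2\ge c$, which proves the lemma. ∎

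**Proof of Lemma 5.** For $A\subseteq V$, define

$$\Phi_A(q)=q^{-1}\,\mathbb E_T\,H(X'_T\mid X_T,X_A),\qquad T=T(q).$$

Subadditivity of entropy gives $\Phi_\varnothing(q)\le\Lambda$.

The function $\Phi_A$ is nonincreasing. To see this, let $q'<q$, and obtain $T'$ by keeping each element of $T$ with probability $q'/q$. Conditioning reduces entropy, so Shearer's inequality gives

$$\mathbb E_{T'}H(X'_{T'}\mid X_{T'},X_A)\ge\mathbb E_{T'}H(X'_{T'}\mid X_T,X_A)\ge\frac{q'}q\,H(X'_T\mid X_T,X_A).$$

Now let $v\notin A$. If $v\notin T$, then $X_v$ is independent of $(X_T,X_A)$, and so $I(X_v;X'_T\mid X_T,X_A)\ge I(X_v;Z_T)$. By the data processing inequality,

$$\Phi_A(q_v)-\Phi_{A\cup\{v\}}(q_v)=q_v^{-1}\,\mathbb E_T\,I(X_v;X'_T\mid X_T,X_A)\ge\frac{1-q_v}{q_v}\,I(X_v;F_v).$$

Number the vertices under consideration so that $q_1\le q_2\le\cdots$, and apply this inequality with $A=[v-1]$. Since $\Phi_{[v]}(q_{v+1})\le\Phi_{[v]}(q_v)$, the left sides sum to at most $\Phi_\varnothing(q_1)\le\Lambda$. Exchanging $X$ and $X'$ gives the second statement. ∎

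## 6 Discussion

Random assignment makes a model estimable on every topology of growing degrees exactly when the model is compact and rigid. Strong stochastic transitivity is one way to obtain these two properties. Unequal population sizes can supply rigidity even when all scores are tied.

Several quantitative questions remain. Theorem 2 establishes consistency but not the optimal rate, and it would be interesting to know whether the worst rate over $d$-regular graphs is always close to the rate on disjoint bicliques. The estimator in Theorem 3 samples from a posterior, and we have not shown that its exponential rate is attainable in polynomial time. Finally, the constants in the two exponents of Theorem 3 do not match, and we do not know which graphs give the smallest exponent for a given model.

## References

[ABBS14] E. Abbe, A. Bandeira, A. Bracher and A. Singer. Decoding binary node labels from censored edge measurements. *IEEE Trans. Netw. Sci. Eng.*, 2014.

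[ABE+96] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan. Priority encoding transmission. *IEEE Trans. Inform. Theory*, 1996.

[AS15] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

[BH16] F. Brandão and A. Harrow. Product-state approximations to quantum states. *Comm. Math. Phys.*, 2016.

[BJ14] S. Bhojanapalli and P. Jain. Universal matrix completion. arXiv:1402.2324.

[BM08] M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

[CCS10] J.-F. Cai, E. Candès and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.*, 2010.

[CGFS86] F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

[Cha15] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

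[Cha20] S. Chatterjee. A deterministic theory of low rank matrix completion. arXiv:1910.01079.

[FNP+19] S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

[GV16] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[HOX14] B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. *NeurIPS*, 2014.

[HSS14] E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures Algorithms*, 2014.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[MWR18] C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. arXiv:1710.10388.

[PMM+17] A. Pananjady, C. Mao, V. Muthukumar, M. Wainwright and T. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217.

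[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[SBB+16] N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *J. Mach. Learn. Res.*, 2016.

[SBGW17] N. Shah, S. Balakrishnan, A. Guntuboyina and M. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inform. Theory*, 2017.

[SS05] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[YM26] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
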